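# Evaluating Worst-case Subpopulation Performance Without Finding the Worst-case Subpopulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case subpopulation performance of a model is its largest average loss over all subpopulations of a given size, defined through attributes $Z$. Existing estimators first learn the risk conditional on $Z$, and their guarantees need a number of labels proportional to the dimension $D$ of the regression class. We show that $D^{1/2+o(1)}$ labels suffice for every hypercontractive linear class, and that the exponent $1/2$ is optimal. This covers interactions of any fixed order among independent categorical or log-concave attributes, including heavy-tailed cases where moments do not determine the answer. The guarantee is polynomial in the accuracy, holds for all subpopulation sizes at once, and uses unlabeled data in place of knowledge of the attribute distribution. Finding a badly served subpopulation, in contrast, can require $\Omega(D)$ labels.

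The main step is a structure theorem: after revealing $D^{1/2+o(1)}$ bits about a random function in the class, its value at a typical point is nearly Gaussian. The same theorem shows that the nonnegative functions in the class have metric entropy at most $D^{1/2+o(1)}$. Our results are information-theoretic.

## 1 Introduction

A prediction model with a good average loss can fail badly on a minority of its users, and that minority is often defined by several attributes acting together. Li, Mittal, Namkoong and Xia [19] propose to audit a model before deployment by its worst loss over *all* subpopulations of a given size.

Let $\ell$ be the loss of a fixed model on a random example, let $Z$ be the attributes of that example, and let $\mu(Z):=\mathbb E[\ell\mid Z]$ be the conditional risk. A subpopulation of size at least $\alpha$ is described by a density $w\le 1/\alpha$ with respect to $P_Z$. The worst-case subpopulation performance is

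$$
\mathsf W_\alpha^\star:=\sup\big\{\mathbb E[w(Z)\mu(Z)]:\ 0\le w\le 1/\alpha,\ \mathbb E\,w(Z)=1\big\}. \tag{1}
$$

The estimator in [19] fits $\mu$ over a class $\mathcal H$ and then evaluates a debiased tail average of the fit. For a class of dimension $D$, its error bound is of order $\sqrt{D/n}$, up to logarithms and misspecification. With $p$ attributes and interactions of order $r$ we have $D\asymp p^r$, so the bound requires about $p^r$ labels. Evaluation asks only for one number, yet this procedure solves a full learning problem to obtain it. We ask whether that cost is necessary.

We show that evaluation is quadratically cheaper than learning whenever $\mathcal H$ is a hypercontractive linear space (Section 2). Our main result, Theorem 1, states that for any $\gamma>0$,

$$
n=D^{1/2+\gamma}\,\mathrm{poly}(1/\epsilon)
$$

labels, together with unlabeled data, determine the entire *distribution* of the conditional risk up to $\epsilon$ and misspecification. They therefore determine (1) for every $\alpha$. Order-$r$ intersectionality costs $p^{r/2+o(1)}$ labels.

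Theorem 2 shows that $\sqrt D$ labels are necessary for every such class containing the constants. It also shows that *finding* a bad subpopulation takes order $D$ labels. Between these two sample sizes, an auditor can measure how badly the worst-off group is served without being able to say who belongs to it. Theorem 3 shows that exact nonnegativity changes the learning problem too: the nonnegative members of $\mathcal H$ have entropy at most $D^{1/2+o(1)}$.

Section 3 describes the structure behind these results and the estimator. Section 4 states the guarantees, and Section 5 extends them to coherent risk measures. Proofs are in the appendices.

**Related work.** Duchi, Hashimoto and Namkoong [8] train models under the criterion (1). The evaluation methods of [14, 19, 28] all rely on an accurate first-stage regression.

The *variance* of a linear regression function can be estimated from $O(\sqrt D)$ labels when the feature covariance is known [7, 15, 29]. For Gaussian features the mean and variance determine the whole distribution, and Kong, Valiant and Brunskill [16] use this to estimate optimal policy values. The closest result to ours is that of Lee et al. [17]. They estimate higher moments and obtain optimal policy values from $2^{O(1/\epsilon)}\sqrt D$ samples, assuming sub-Gaussian features with known moments and a bounded, exactly linear regression function. At the cost of a factor $D^\gamma$, we obtain polynomial dependence on $\epsilon$ and allow misspecified, unbounded and heavier-tailed classes. For these classes moments no longer identify the target, so a different argument is needed.

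Our proof draws on several existing ideas.

- Eldan [10] and El Alaoui and Montanari [9] decompose a measure, at low information cost, into pieces with small covariance. We need all cumulants to be small.
- We obtain such pieces from the convex-envelope method of Witsenhausen and Wyner [30] and its link to maximal correlation [1]. Related arguments with Poincaré inequalities and centered polynomials appear in [18, 20].
- Gaussianity of typical projections is classical for rotation-invariant directions [6]. De and Servedio [5] prove a structure theorem for individual Gaussian polynomials. We assume neither symmetry nor polynomial structure.
- Lemma 1 is a finite-moment form of Marcinkiewicz's theorem [22]; see [23] for quantitative forms based on zero-free regions. Lemma 4 follows the $\chi^2$ approach to comparing channels [21].

## 2 Methodology

**Quantile reformulation.** For a law $\nu$ on $\mathbb R$ with quantile function $F_\nu^{-1}$, let

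$$
\mathsf W_\alpha(\nu):=\frac1\alpha\int_{1-\alpha}^1F_\nu^{-1}(s)\,ds .
$$

Then $\mathsf W_\alpha^\star=\mathsf W_\alpha(\mathrm{Law}\,\mu(Z))$ [19, Lemma 1]. Write $d_q(\nu,\nu'):=\|F_\nu^{-1}-F_{\nu'}^{-1}\|_{L^q(0,1)}$ for the Wasserstein distance. By Cauchy–Schwarz,

$$
|\mathsf W_\alpha(\nu)-\mathsf W_\alpha(\nu')|\le d_2(\nu,\nu')/\sqrt\alpha . \tag{2}
$$

We therefore estimate a law in $d_2$.

**Hypercontractive classes.** Let $\mathcal H$ be a known linear space of functions, of dimension $D$ in $L^2(P_Z)$. Let $\bar\mu$ be the $L^2(P_Z)$ projection of $\mu$ onto $\mathcal H$. We observe $n$ i.i.d. labeled pairs $(Z_i,\ell_i)$ and $N$ further i.i.d. unlabeled copies of $Z$.

**Assumption 1.** There are $\Lambda\ge1$ and $a\ge0$ such that $\|h\|_q\le\Lambda q^a\|h\|_2$ for all $h\in\mathcal H$ and $q\ge2$.

**Assumption 2.** $\mathbb E\,\ell^4\le B^4$.

Assumption 1 holds in the following cases, with constants that do not depend on the number of attributes.

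- The attributes are independent and categorical, every level has probability at least $\lambda$, and $\mathcal H$ consists of sums of functions of at most $r$ attributes. Here $\Lambda=\lambda^{-r/2}$ and $a=r/2$ [24, Theorem 10.21].
- The attributes have any log-concave law, and $\mathcal H$ consists of polynomials of degree at most $r$. Here $a=r$ and $\Lambda$ depends only on $r$ [4].
- $P_Z$ is a finite mixture, with weights at least $\lambda$, of laws satisfying the assumption for the same $\mathcal H$. This multiplies $\Lambda$ by $\lambda^{-1/2}$.

Some assumption is needed. Suppose there are $D$ equally likely disjoint groups and $\ell\in\{0,1\}$. Draw the group risks independently from one of two distinct laws on $[0,1]$ with the same first $j$ moments. If $n=o(D^{1-1/(j+1)})$, then with probability tending to one no group receives more than $j$ labels, and the two cases are indistinguishable. For this class, no exponent below one works at all accuracies.

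## 3 Estimation

**Why existing approaches fall short.** Suppose a first-stage fit $\hat\mu$ has worst-case subpopulation $\hat w$. The population version of the debiased estimator of [19] is

$$
\mathbb E[\hat w\hat\mu]+\mathbb E[\hat w(\ell-\hat\mu)]=\mathbb E[\hat w\mu]. \tag{3}
$$

It is accurate only if $\hat w$ is nearly a worst-case subpopulation for $\mu$, which Theorem 2 rules out in general when $n\ll D$.

One could instead estimate the moments of $\bar\mu(Z)$. But the cube of a Gaussian variable is not determined by its moments [3], so this approach meets an obstacle already at three-way interactions.

**Reduction to a location problem.** If $V$ is an orthonormal feature vector for $\mathcal H$, then $\bar\mu=\langle b,V\rangle$ with $b=\mathbb E[\ell V]$. Our target is thus a nonsmooth functional of a $D$-dimensional mean.

Write $|\cdot|$ for the Euclidean norm. Let $\mathcal V$ be the set of laws $Q$ of random vectors $V\in\mathbb R^D$ such that

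$$
\|\langle v,V\rangle\|_q\le2\Lambda q^a|v|\qquad\text{for all } v\in\mathbb R^D,\ q\ge2 .
$$

Given $Q\in\mathcal V$ and $|b|\le1$, let $\nu_b$ be the law of $\langle b,V\rangle$. Denote its characteristic function by $\chi_b$ and its quantile function by $U(b)\in L^2(0,1)$. Copies of $V$ are always independent of $b$.

We first bound the Bayes risk for $U(b)$ under an arbitrary prior, and then apply the minimax theorem. Throughout the upper bounds, priors on $b$ are finitely supported in the unit ball. For a Hilbert-valued $f$, write

$$
\mathrm{mmse}(f\mid Y):=\mathbb E\|f-\mathbb E[f\mid Y]\|^2 .
$$

Fix $\gamma\in(0,1/2]$, and put $k:=\lceil2/\gamma\rceil$ and $L:=\log_2(2D)$. Unless stated otherwise, constants $C$ depend only on $(\Lambda,a,\gamma)$.

**Gaussian structure.** Let $\kappa_j(\rho)$ be the $j$-th cumulant tensor of a prior $\rho$. We call $\rho$ *$\Delta$-regular* if the Frobenius norms of these tensors satisfy

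$$
\|\kappa_j(\rho)\|_F\le(j-1)!\,(2/\Delta)^{(j-1)/2}\qquad\text{for all } j\ge2 . \tag{4}
$$

**Proposition 1.** *Let $b$ have any prior and let $\Delta>0$. There is a finitely valued random variable $S$, with mutual information $I(S;b)\le\Delta$, such that every conditional law of $b$ given $S$ is $\Delta$-regular.*

Projecting onto a typical $V$ multiplies the $j$-th bound in (4) by about $D^{j/4}$. When $\Delta$ exceeds $D^{1/2}$ by a small power of $D$, this makes all cumulants of order above $k$ negligible. It does not directly control the lower ones. However, only Gaussian laws have finitely many nonzero cumulants, and a quantitative form of this fact controls the rest.

For $R\ge1$ and an even integer $J\ge2$, define

$$
K:=4R\Lambda(2J)^a,\qquad \Delta(R,J):=2\big(K^2J^4\sqrt D\big)^{1+1/k}\le CR^3J^{3a+6}D^{1/2+\gamma/4}. \tag{5}
$$

**Proposition 2.** *Let $Q\in\mathcal V$, and let $\rho$ be $\Delta(R,J)$-regular with mean $m$ and covariance $\Sigma$. For $|u|\le R$,*

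$$
\mathbb E_{b\sim\rho}\Big|\chi_b(u)-\mathbb E_V\exp\!\big(iu\langle m,V\rangle-\tfrac12u^2V^\top\Sigma V\big)\Big|^2\le CR^3J^{-1/2}.
$$

Thus the law of the conditional risk is nearly determined by two functions of the attributes: a mean $\langle m,V\rangle$ and a variance $V^\top\Sigma V$. Both depend on the unobserved $S$. We apply the decomposition to a suitably chosen posterior and show that both functions can then be recovered from the data.

**Proposition 3.** *Let $Q\in\mathcal V$, $\epsilon\in(0,1/2)$ and $\xi\sim N(0,I_D)$. There is $t_\star\le CD^{1/2+\gamma/2}\epsilon^{-585(1+a)}$ such that, for every prior and every $t\ge t_\star$,*

$$
\mathrm{mmse}\big(U(b)\mid b+\xi/\sqrt t\big)\le C\epsilon^2 .
$$

**Procedure.** Put $R:=\epsilon^{-3}$ and $B':=2\Lambda4^aB$. For laws on $\mathbb R^D$, let $\varrho(Q,Q')$ be the supremum distance between their characteristic functions on the ball of radius $R$. By Arzelà–Ascoli, $\mathcal V$ has a finite $R^{-4}$-net in $\varrho$. Let $\mathcal U$ be the set of nondecreasing functions on $(0,1)$ with $L^4$ norm at most $2\Lambda4^a$.

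**Algorithm 1.**

1. Orthonormalize a basis of $\mathcal H$ on the first half of the unlabeled sample. Call the resulting feature vector $V$.
2. On the second half, choose the element $\tilde Q$ of the net that is closest in $\varrho$ to the empirical law of $V$.
3. Round the coordinates of each $\ell_iV_i/B'$ to adjacent integers, independently and without bias. Call the result $X_i$.
4. With $U$ defined from $\tilde Q$, choose $f:(\mathbb Z^D)^n\to\mathcal U$ to minimize
$$
\sup_P\ \mathbb E_P\big\|f(X_1,\dots,X_n)-U(\mathbb E_PX)\big\|^2, \tag{6}
$$
where $P$ ranges over laws on $\mathbb Z^D$ with $|\mathbb E_PX|\le1$ and $\mathbb E_PXX^\top\preceq2I$.
5. Return the law with quantile function $B'f(X_1,\dots,X_n)$.

Problem (6) is convex, but we do not claim that it can be solved efficiently.

## 4 Convergence guarantees

### 4.1 Evaluation with square-root many labels

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\epsilon,\delta\in(0,1/2)$. There are a numerical constant $c_0$ and a constant $C=C(\Lambda,a,\gamma)$ with the following property. Suppose*

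$$
n\ge C\,D^{1/2+\gamma}\,\epsilon^{-c_0(1+a)}\log\tfrac1\delta,\qquad N\ge C\,D^{1+\gamma}\,\epsilon^{-c_0}\log\tfrac1\delta .
$$

*Then there is an estimator $\hat\nu$, which knows $(\mathcal H,\Lambda,a,B)$ but not the data distribution, such that with probability at least $1-\delta$,*

$$
d_2\big(\hat\nu,\mathrm{Law}\,\bar\mu(Z)\big)\le\epsilon B .
$$

*On this event,*

$$
\big|\mathsf W_\alpha(\hat\nu)-\mathsf W_\alpha^\star\big|\le\frac{\epsilon B+\|\mu-\bar\mu\|_2}{\sqrt\alpha}\qquad\text{for all }\alpha\in(0,1]. \tag{7}
$$

The estimator aggregates independent runs of Algorithm 1. The proof in Appendix D allows $c_0=600$, which we have not tried to optimize. No density or margin condition on $\mu(Z)$ is required.

The theorem also yields a certificate of robustness. Let $\bar\ell$ be the largest acceptable loss, and suppose $\|\mu-\bar\mu\|_2\le\eta$. On the event in Theorem 1, if

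$$
\mathsf W_\alpha(\hat\nu)+(\epsilon B+\eta)/\sqrt\alpha\le\bar\ell,
$$

then every subpopulation of size at least $\alpha$ has acceptable loss. Since (7) is simultaneous, $\alpha$ may be chosen from the data.

### 4.2 Lower bounds for evaluating and for finding

The next result holds for each class satisfying Assumption 1, even when $P_Z$ is known.

**Theorem 2.** *Let Assumption 1 hold, with $1\in\mathcal H$ and $D\ge2$, and let $\alpha\in(0,1)$. There are $c,C,\tau_0>0$, depending only on $(\Lambda,a,\alpha)$, such that for each $\tau\in(0,\tau_0]$ some prior on the conditional risk of a $0$–$1$ loss has the following properties. With probability at least $0.95$,*

$$
\mathsf W_\alpha^\star\ge\tfrac12+c\tau\qquad\text{and}\qquad\|\mu-\bar\mu\|_2\le C\tau^3 .
$$

*Moreover:*

*(a) The marginal law of $n$ labeled observations is within total variation $3n\tau^2/\sqrt D$ of their law under $\mu\equiv\frac12$.*

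*(b) Every subpopulation $\hat w$ of size at least $\alpha$ chosen from these observations satisfies*

$$
\mathbb E\int\hat w\mu\,dP_Z\le\tfrac12+C\big(\tau^2\sqrt{n/D}+\tau^3\big).
$$

Let $\epsilon$ be small and take $\tau$ to be a large multiple of $\epsilon$. An estimator that satisfies (7) with probability $0.9$ distinguishes the two cases in (a), so it needs $n\gtrsim\sqrt D/\epsilon^2$. Hence the exponent $1/2$ in Theorem 1 is sharp.

By (b), finding a subpopulation with expected loss $\frac12+c\tau/2$ needs $n\gtrsim D/\epsilon^2$. With far fewer labels, the debiased functional (3) reports the model as more robust than it is, whichever first stage is used. The proof, in Appendix E, uses the Gaussian prior that is standard in signal detection [13, 15, 29].

### 4.3 Nonnegative, well-specified risks

Losses are usually nonnegative. If $\mu$ lies exactly in $\mathcal H$, this is a strong constraint, because a nonnegative variable can be Gaussian only if it is constant.

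**Theorem 3.** *Under Assumption 1, for $\epsilon\in(0,1/2)$ the set $\{h\in\mathcal H:h\ge0\text{ a.s.},\ \|h\|_2\le1\}$ has an $\epsilon$-net in $L^2(P_Z)$ whose log-cardinality is at most*

$$
CD^{1/2+\gamma}\epsilon^{-c_0(1+a)}.
$$

Without the sign constraint, the entropy is of order $D\log(1/\epsilon)$. The exponent $1/2$ cannot be improved in general. For standard Gaussian $Z\in\mathbb R^p$, the quadratics have $D\asymp p^2$, and the functions $\langle v,Z\rangle^2$ with $|v|=1$ have entropy of order $p$ at a fixed small scale.

Suppose $\ell\in[0,B]$, $\mu\in\mathcal H$, and $P_Z$ is known. By Hoeffding's inequality, least squares over the rescaled and clipped net then recovers $\mu$ itself from $D^{1/2+\gamma}\mathrm{poly}(1/\epsilon)$ labels. So for $0$–$1$ losses, the lower-order misspecification in Theorem 2(b) is necessary. Cheap learning is lost under this small misspecification, while cheap evaluation is not.

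## 5 Connections to coherence and distributional robustness

Li et al. [19] also consider the generalized criteria $\sup_\lambda\int\mathsf W_\alpha\,d\lambda(\alpha)$ and identify them with law-invariant coherent risk measures. Any such risk measure $\mathcal R$ that is finite on $L^2(0,1)$ is continuous there [26]. Being sublinear, it is Lipschitz with some constant $L_{\mathcal R}$. Applying this to quantile functions gives, on the event in Theorem 1,

$$
\big|\mathcal R(\hat\nu)-\mathcal R(\mathrm{Law}\,\mu(Z))\big|\le L_{\mathcal R}\big(\epsilon B+\|\mu-\bar\mu\|_2\big).
$$

One sample of $D^{1/2+o(1)}$ labels therefore evaluates all these notions of robustness simultaneously.

## 6 Discussion

For hypercontractive classes, the label complexity of worst-case subpopulation evaluation has exponent $1/2$ in the dimension. Reaching this exponent requires giving up on identifying the worst-case subpopulation.

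The result has limitations. Our estimator is not computationally efficient, and its exponent in $1/\epsilon$ is far from the lower bound. The two-stage method of [19] has the better rate once $n$ is large compared with $D$. As in [19], a certificate requires a bound on misspecification. We do not know whether $D^\gamma$ can be replaced by a logarithmic factor, or whether bounded kurtosis can replace Assumption 1.

## A Proof of Proposition 1

We choose an extremal decomposition, show that its pieces satisfy a variance inequality for polynomials, and deduce the cumulant bounds.

**The decomposition.** Let $\pi$ be the prior and let $Y=b+\xi/\sqrt\Delta$. For a law $\rho$ on the support of $\pi$, define

$$
\Psi(\rho):=I_\rho(b;Y)-\tfrac12H(\rho),
$$

where $H$ is Shannon entropy in nats. This is a continuous function on a simplex, so the convex hull of its graph is compact. Hence some finite mixture $\pi=\sum_sp_s\rho_s$, with all $p_s>0$, minimizes $\sum_sp_s\Psi(\rho_s)$. Carathéodory's theorem bounds the number of components, and the minimizer can be selected measurably in $\pi$.

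Let $S$ be the component label, so that $S\to b\to Y$ is a Markov chain. Then

$$
0\ge\sum_sp_s\Psi(\rho_s)-\Psi(\pi)=\tfrac12I(S;b)-I(S;Y).
$$

It follows that $I(S;b)\le2I(b;Y)\le\Delta\,\mathbb E|b|^2\le\Delta$.

**A variance inequality.** Fix a component $\rho$ and work under it. Splitting $\rho$ further cannot lower the objective, so every further label $S'$ satisfies $I(S';Y)\le\frac12I(S';b)$. For a centered function $f$, take

$$
\mathbb P(S'=\pm1\mid b)=(1\pm sf(b))/2 .
$$

As $s\to0$, the two informations are $\frac{s^2}2\mathbb E(\mathbb E[f\mid Y])^2+O(s^4)$ and $\frac{s^2}2\mathbb Ef^2+O(s^4)$. Therefore

$$
\operatorname{Var}\mathbb E[f\mid Y]\le\tfrac12\operatorname{Var}f\qquad\text{for every } f .
$$

Now let $f$ be a polynomial, and let $g$ be the polynomial with $\mathbb E\,g(x+\xi/\sqrt\Delta)=f(x)$ for all $x$. Then

$$
\operatorname{Var}f(b)=\operatorname{Cov}\big(\mathbb E[f\mid Y],g(Y)\big)\le\big(\tfrac12\operatorname{Var}f(b)\operatorname{Var}g(Y)\big)^{1/2}.
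$$

Thus $2\operatorname{Var}f\le\operatorname{Var}g=\operatorname{Var}f+\mathbb E\operatorname{Var}(g\mid b)$. Expanding the conditional variance in Hermite polynomials gives

$$
\operatorname{Var}f(b)\le\sum_{i\ge1}\frac{\mathbb E\|\nabla^if(b)\|_F^2}{i!\,\Delta^i}. \tag{8}
$$

**Cumulants.** Define symmetric tensor-valued polynomials $A_j$, the Appell polynomials of $\rho$, by

$$
\frac{e^{\langle w,x\rangle}}{\mathbb E\,e^{\langle w,b\rangle}}=\sum_{j\ge0}\langle A_j(x),w^{\otimes j}\rangle .
$$

Then $A_0=1$, and $\mathbb EA_j(b)=0$ for $j\ge1$. Differentiating in $x_r$ multiplies the left side by $w_r$. Hence for a symmetric tensor $T$ with $r$-th slice $T_r$,

$$
\partial_r\langle T,A_j\rangle=\langle T_r,A_{j-1}\rangle .
$$

Let $a_j:=\sup_{\|T\|_F=1}\mathbb E\langle T,A_j(b)\rangle^2$. Inequality (8) gives

$$
a_j\le\sum_{i=1}^j\frac{a_{j-i}}{i!\,\Delta^i}.
$$

Since $\sum_{i\ge1}2^{-i}/i!<1$, induction yields $a_j\le(2/\Delta)^j$.

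Finally, set $x=b$ in the generating function, multiply by $b_r$, and take expectations. The left side becomes $\partial_r\log\mathbb Ee^{\langle w,b\rangle}$, so

$$
(\kappa_{j+1})_r=j!\,\mathbb E[b_rA_j(b)] .
$$

By Cauchy–Schwarz, $\|(\kappa_{j+1})_r\|_F^2\le(j!)^2a_j\,\mathbb Eb_r^2$. Summing over $r$ proves (4). ∎

## B Proof of Proposition 2

We begin with a one-dimensional lemma. Its second claim is used only for Theorem 3.

**Lemma 1.** *Let $k\ge2$ and let $J\ge2$ be even. Let $X$ be a bounded real random variable with mean $m$, variance $\sigma^2$, and cumulants satisfying $|\kappa_j|/j!\le J^{-j}$ for $k<j\le J$. Then*

$$
\big|\mathbb Ee^{iX}-e^{im-\sigma^2/2}\big|\le C_k(1+\sigma)^3J^{-1/2}.
$$

*If also $X\ge0$, then $\sigma^2\le C_k\big(m+(1+\sigma)^3\big)J^{-1/4}$.*

*Proof.* We may assume that $J$ is large in terms of $k$. Put $c_j=\kappa_j/j!$ and

$$
p(z)=\sum_{j=2}^Jc_jz^j,\qquad p_0(z)=\sum_{j=2}^kc_jz^j,\qquad e^{p(z)}=\sum_{l\ge0}e_lz^l .
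$$

Then $e_l=\mathbb E(X-m)^l/l!$ for $l\le J$. Define $r>0$ by

$$
r^2+\sum_{j=2}^k|c_j|r^j=e^{-k}J/4 .
$$

Since $er\le J/2$, we have $\sum_{k<j\le J}|c_j|(er)^j\le1$. Hence $\sum_l|e_l|(er)^l\le e^{J/4+1}$, and

$$
\sum_{l>J/2}|e_l|r^l\le e^{1-J/4}. \tag{9}
$$

We show that $r$ is large. For complex $|z|\le r$, let

$$
T=\sum_{l\le J/2}\frac{(z(X-m)/2)^l}{l!} .
$$

Expanding the products and using (9), $\mathbb ET^2$ is within $e^{1-J/4}$ of $e^{p(z)}$, and $\mathbb E|T|^2$ is within $e^{1-J/4}$ of $e^{p(\operatorname{Re}z)}$. We have $|\mathbb ET^2|\le\mathbb E|T|^2$. On this disc, $p(\operatorname{Re}z)\ge-J/4-1$ and $|p-p_0|\le1$. Together these give

$$
\operatorname{Re}p_0(z)-p_0(\operatorname{Re}z)\le5\qquad(|z|\le r). \tag{10}
$$

Every real polynomial $f(z)=\sum_{j=2}^kf_jz^j$ satisfies

$$
\sum_j|f_j|\le C_k\Big(|f_2|+\max_{|z|\le1}\big[\operatorname{Re}f(z)-f(\operatorname{Re}z)\big]\Big). \tag{11}
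$$

By homogeneity and compactness, it suffices to check that the right side is positive for $f\ne0$. This is clear if $f_2\neq0$. Otherwise, let $f_j$ be the first nonzero coefficient, so $j\ge3$. Take $z$ small, with argument $\vartheta=2\pi/j$ if $f_j>0$ and $\vartheta=\pi/j$ if $f_j<0$. The leading term of the bracket is $f_j|z|^j(\cos j\vartheta-\cos^j\vartheta)$, which is positive.

Apply (11) to $p_0(rz)$ and use (10). This gives $J\le C_k((1+\sigma^2)r^2+1)$, so $r\ge\sqrt J/(C_k(1+\sigma))$. Consequently,

$$
|p(z)-\sigma^2z^2/2|\le J|z|^3/r^3\le C_k(1+\sigma)^3|z|^3J^{-1/2}\qquad(|z|\le r). \tag{12}
$$

The first claim is trivial unless $(1+\sigma)^3J^{-1/2}$ is small, and in that case $r\ge1$. Taylor's theorem and (9) then give $|\mathbb Ee^{i(X-m)}-e^{p(i)}|\le2e^{1-J/4}$. Now apply (12) at $z=i$.

For the second claim, put $s=J^{1/4}$. If $s>r$, then $1+\sigma\ge J^{1/4}/C_k$ and the claim is immediate. Otherwise, we use that Taylor polynomials of odd degree lie below the exponential:

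$$
e^{sm}\ge\mathbb Ee^{-s(X-m)}\ge\sum_{l<J}e_l(-s)^l\ge e^{p(-s)}-1 .
$$

Thus $p(-s)\le sm+1$. Combine this with (12) and divide by $s^2$. ∎

*Proof of Proposition 2.* Let $V'$ be an independent copy of $V$, and let $W$ be either $uV$ or $u(V-V')$. For $j\le J$ we have $\|\langle v,W\rangle\|_{2j}\le K|v|$. By Minkowski's inequality, $\mathbb E|W|^{2j}\le K^{2j}D^j$. With $W'$ an independent copy of $W$,

$$
\|\mathbb EW^{\otimes2j}\|_F^2=\mathbb E\langle W,W'\rangle^{2j}\le K^{4j}D^j .
$$

It follows that

$$
\mathbb E\langle\kappa_j,W^{\otimes j}\rangle^2=\langle\kappa_j\otimes\kappa_j,\mathbb EW^{\otimes2j}\rangle\le\|\kappa_j\|_F^2K^{2j}D^{j/2}.
$$

For $k<j\le J$ we have $(j-1)(1+1/k)\ge j$. So (4) and (5) give

$$
\mathbb E|\langle\kappa_j,W^{\otimes j}\rangle|/j!\le J^{-2j}.
$$

For fixed $W$, the numbers $\langle\kappa_j,W^{\otimes j}\rangle$ are the cumulants of $\langle b,W\rangle$ under $\rho$. By Markov's inequality and a union bound,

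$$
\mathbb P_W\big(\langle b,W\rangle\text{ satisfies the hypothesis of Lemma 1}\big)\ge1-1/J. \tag{13}
$$

Let $\hat\rho$ be the characteristic function of $\rho$, and let $g$ be that of $N(m,\Sigma)$. Since $\operatorname{tr}\Sigma\le1$, we have $\mathbb E(W^\top\Sigma W)^{3/2}\le CR^3$. Lemma 1 and (13) yield

$$
\mathbb E|\hat\rho(W)-g(W)|\le CR^3J^{-1/2}.
$$

Now $\mathbb E_\rho\chi_b(u)=\mathbb E\hat\rho(uV)$ and $\mathbb E_\rho|\chi_b(u)|^2=\mathbb E\hat\rho(u(V-V'))$. Also,

$$
\mathbb E\big|g(u(V-V'))-g(uV)\overline{g(uV')}\big|\le u^2\,\mathbb E|V^\top\Sigma V'|\le CR^2\|\Sigma\|_F\le CR^2J^{-1/2},
$$

where the last step uses (4) with $j=2$. Thus $\mathbb E_\rho\chi_b(u)$ and $\mathbb E_\rho|\chi_b(u)|^2$ are within $CR^3J^{-1/2}$ of $\mathbb Eg(uV)$ and $|\mathbb Eg(uV)|^2$, respectively. Expanding the square proves the proposition. ∎

## C Proof of Proposition 3

### C.1 Learning the variance function

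For a matrix $M$, let $\mathcal A(M)\in L^2(Q)$ be the function $v\mapsto v^\top Mv$. We construct a surrogate for $\mathcal A$ that nearly agrees with it on covariances of small Frobenius norm, and whose value at $bb^\top$ can be estimated. Norms of functions are in $L^2(Q)$, and unmarked matrix norms are operator norms.

**Lemma 2.** *Fix a prior, $Q\in\mathcal V$, $\theta\in(0,1)$ and $t\ge\sqrt D/\theta^6$. Let $Y_i=b+\xi_i/\sqrt t$ for $i=1,2$, with independent standard Gaussian $\xi_i$. There is a linear map $\mathcal G:\mathbb R^{D\times D}\to L^2(Q)$ such that:*

*(i) $\|\mathcal G(vw^\top)\|\le CL^2|v||w|$ for all $v,w$.*

*(ii) For any $\sigma$-field $\mathcal S$, the conditional covariance $\Sigma=\operatorname{Cov}(b\mid\mathcal S)$ satisfies*

$$
\mathbb E\|\mathcal A(\Sigma)-\mathcal G(\Sigma)\|\le CL^2\big(D^{1/4}\,\mathbb E\|\Sigma\|_F+\theta\big).
$$

*(iii) $\mathrm{mmse}(\mathcal G(bb^\top)\mid Y_1,Y_2)^{1/2}\le CL^3\theta$.*

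We use the noncommutative Khintchine inequality and its iterate [2, eq. (7) and Theorem 2.4]. For $D\times D$ matrices and independent standard Gaussian coefficients, with $r,s\le D$, they state that

$$
\mathbb E\Big\|\sum_ig_iN_i\Big\|\le C\sqrt L\,\max\Big\{\Big\|\sum_iN_iN_i^\top\Big\|,\Big\|\sum_iN_i^\top N_i\Big\|\Big\}^{1/2}, \tag{14}
$$

$$
\mathbb E\Big\|\sum_{r,s}g_rg'_sT_{rs}\Big\|\le CL\max\Big\{\Big\|\sum_{r,s}T_{rs}T_{rs}^\top\Big\|^{1/2},\Big\|\sum_{r,s}T_{rs}^\top T_{rs}\Big\|^{1/2},\|[T_{rs}]\|,\|[T_{sr}]\|\Big\}. \tag{15}
$$

Here $[T_{rs}]$ and $[T_{sr}]$ are block matrices indexed by $(r,s)$.

*Proof.* The $i$-th largest eigenvalue of $\Gamma=\mathbb Ebb^\top$ is at most $1/i$. Group the eigenvectors by dyadic ranges of $i$. This splits $\mathbb R^D$ into at most $L$ orthogonal subspaces $E$, and $\Gamma\preceq I/d_E$ on each, where $d_E=\dim E$. We construct one map $\mathcal G_0$ for each ordered pair $(E,F)$ of these subspaces, and let $\mathcal G$ be the sum of these maps.

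*Construction.* Write $P_E,P_F$ for the orthogonal projections, and take a singular value decomposition

$$
\mathcal A(P_EMP_F)=\sum_i\langle M_i,M\rangle w_i .
$$

Here the $w_i\in L^2(Q)$ are orthonormal, and the $M_i=P_EM_iP_F$ are orthogonal with $\|M_i\|_F^2=\lambda_i$. The $\lambda_i$ are the eigenvalues of the kernel $(v^\top P_Ev')(v^\top P_Fv')$. Since $\|V^\top P_EV'\|_4\le C\sqrt{d_E}$,

$$
\sum_i\lambda_i^2=\mathbb E\big[(V^\top P_EV')^2(V^\top P_FV')^2\big]\le Cd_Ed_F .
$$

From now on, sums over $i$ include only the indices with $\lambda_i\ge\sqrt D$.

Let $P$ project onto the eigenspaces of $\sum_i\lambda_iM_iM_i^\top$ in $E$ with eigenvalue at most $D/\theta^2$. This matrix has trace at most $Cd_ED$, so $P_E-P$ has rank at most $C\theta^2d_E$. Define $P'$ in $F$ in the same way from $\sum_i\lambda_iM_i^\top M_i$. Then

$$
\mathbb E|(P_E-P)b|^2+\mathbb E|(P_F-P')b|^2\le C\theta^2. \tag{16}
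$$

Set

$$
N_i=PM_iP',\qquad\mathcal G_0(M)=\sum_i\langle N_i,M\rangle w_i .
$$

Thus $\mathcal G_0(M)$ is an orthogonal projection of $\mathcal A(PMP')$.

*Proof of (i) and (ii).* By Cauchy–Schwarz, $\|\mathcal A(vw^\top)\|\le C|v||w|$. The same bound holds for $\mathcal G_0$, which gives (i).

The discarded singular values are at most $D^{1/4}$, so

$$
\|\mathcal A(P\Sigma P')-\mathcal G_0(\Sigma)\|\le D^{1/4}\|\Sigma\|_F .
$$

Write $\Sigma=\mathbb E[\tilde b\tilde b^\top\mid\mathcal S]$ with $\tilde b=b-\mathbb E[b\mid\mathcal S]$. Inequality (16) also holds for $\tilde b$. The rank-one bound then gives $\mathbb E\|\mathcal A(P_E\Sigma P_F-P\Sigma P')\|\le C\theta$. Summing over pairs proves (ii).

*Proof of (iii).* Let $h=\mathcal G_0(bb^\top)$, $\bar h=\mathbb E[h\mid Y_1,Y_2]$, and

$$
\Xi=Y_1Y_2^\top-bb^\top=t^{-1/2}(b\xi_2^\top+\xi_1b^\top)+t^{-1}\xi_1\xi_2^\top .
$$

The statistic $h+\mathcal G_0(\Xi)$ is observed, so it is orthogonal in expectation to $h-\bar h$. Also $\mathbb E[\Xi\mid b]=0$. Hence

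$$
\mathbb E\|h-\bar h\|^2=\mathbb E\langle h-\bar h,h\rangle=\mathbb E\langle\bar h,\mathcal G_0(\Xi)\rangle\le\mathbb E\Big\|\sum_i\langle N_i,\Xi\rangle N_i\Big\|. \tag{17}
$$

The last step holds because $\bar h$ is the image under $\mathcal G_0$ of a matrix of nuclear norm at most one.

Put $s_0=\sqrt D/\theta^2$. By construction,

$$
\Big\|\sum_i\lambda_iN_iN_i^\top\Big\|\le D/\theta^2\le s_0^2,\qquad\Big\|\sum_iN_iN_i^\top\Big\|\le s_0,
$$

and the same bounds hold with $N_i^\top N_i$.

Given $b$, the vector $(\langle N_i,b\xi_2^\top\rangle)_i$ is centered Gaussian. Its covariance is at most $CI$, by the rank-one bound for $\mathcal G_0$. By Jensen's inequality and (14), each linear term of $\Xi$ contributes at most $C\sqrt{Ls_0/t}$ to (17).

For the quadratic term, apply (15) with $T_{rs}=\sum_i(N_i)_{rs}N_i$. The Gram matrix of the $N_i$ is dominated by $\operatorname{diag}(\lambda_i)$, so

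$$
\sum_{r,s}T_{rs}T_{rs}^\top=\sum_{i,j}\langle N_i,N_j\rangle N_iN_j^\top\preceq\sum_i\lambda_iN_iN_i^\top ,
$$

and likewise for the transposes. The two block matrices are $\sum_iN_i\otimes N_i$ and $\sum_iN_i^\top\otimes N_i$. Both have norm at most $s_0$, by the inequality

$$
\Big\|\sum_iA_i\otimes B_i\Big\|\le\Big\|\sum_iA_iA_i^\top\Big\|^{1/2}\Big\|\sum_iB_i^\top B_i\Big\|^{1/2}.
$$

So the quadratic term contributes at most $CLs_0/t$.

Since $s_0/t\le\theta^4$, the right side of (17) is at most $CL\theta^2$. Taking square roots and summing over pairs proves (iii). ∎

### C.2 From characteristic functions to quantiles

**Lemma 3.** *Let $\nu,\nu'$ have fourth moments at most $M$ and characteristic functions $\chi,\chi'$. For $R\ge1$,*

$$
d_2(\nu,\nu')^3\le C_M\Big(R^{-1}+R^2\int_{-R}^R|\chi(u)-\chi'(u)|\,du\Big).
$$

*Proof.* Let $f$ be $1$-Lipschitz with $f(0)=0$. Clip $f(x)$ at $\pm(2R-|x|)_+$. The result is $1$-Lipschitz, agrees with $f$ on $[-R,R]$, and has $L^1(\mathbb R)$ norm at most $4R^2$. Clipping changes the integrals against $\nu$ and $\nu'$ by at most $C_M/R$.

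Next convolve with the probability density proportional to $(\sin(Rx/4)/x)^4$. This changes the function by $O(1/R)$ uniformly. Its Fourier transform is now supported on $[-R,R]$ and bounded by $4R^2$. Fourier inversion and Kantorovich duality give the stated bound for $d_1$. Hölder's inequality gives $d_2^3\le d_1d_4^2$. ∎

### C.3 Completing the proof

Let $R=\epsilon^{-3}$, and let $J$ be the smallest even integer that is at least $R^{24}L^{12}$. Put $\Delta=\Delta(R,J)$ and $t=J\Delta$. Consider observations $Y_i=b+\xi_i/\sqrt t$ for $i\le J+2$. Their average is sufficient and has precision $t_\star=(J+2)t$. By (5),

$$
t_\star\le CR^3J^{3a+8}D^{1/2+\gamma/4}\le CD^{1/2+\gamma/2}\epsilon^{-585(1+a)}.
$$

The mmse is nonincreasing in the precision, so it suffices to treat these observations.

**Choosing a posterior.** The numbers $e_i=\mathrm{mmse}(b\mid Y_1,\dots,Y_i)$ are nonincreasing and lie in $[0,1]$. So $e_i-e_{i+1}\le1/J$ for some $2\le i\le J+1$. Let $\mathcal F=\sigma(Y_1,\dots,Y_i)$.

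Apply Proposition 1 to the posterior given $\mathcal F$, drawing $S$ independently of the future noise. Let $\mathcal S=\sigma(\mathcal F,S)$. Write $m_{\mathcal F},\Sigma_{\mathcal F}$ and $m_{\mathcal S},\Sigma_{\mathcal S}$ for the conditional means and covariances of $b$.

**The mean.** Under any prior, the I-MMSE identity [12] states that

$$
I(b;b+\xi/\sqrt t)=\tfrac12\int_0^t\mathrm{mmse}(b\mid b+\xi/\sqrt s)\,ds .
$$

The integrand is nonincreasing. Applying the identity given $\mathcal F$ and given $\mathcal S$,

$$
\tfrac t2e_{i+1}\le I(b;Y_{i+1}\mid\mathcal F)\le I(b;S\mid\mathcal F)+I(b;Y_{i+1}\mid\mathcal S)\le\Delta+\tfrac t2\mathbb E|b-m_{\mathcal S}|^2 .
$$

Consequently,

$$
\mathbb E|m_{\mathcal S}-m_{\mathcal F}|^2=e_i-\mathbb E|b-m_{\mathcal S}|^2\le3/J. \tag{18}
$$

**The variance.** Apply Lemma 2 to the original prior with $\theta=J^{-1/4}$. This is allowed because $t\ge J^5\sqrt D$. With $h=\mathcal G(bb^\top)$,

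$$
\mathcal G(\Sigma_{\mathcal S})-\mathcal G(\Sigma_{\mathcal F})=\mathbb E[h\mid\mathcal S]-\mathbb E[h\mid\mathcal F]-\mathcal G\big(m_{\mathcal S}m_{\mathcal S}^\top-m_{\mathcal F}m_{\mathcal F}^\top\big).
$$

By (iii), (i) and (18), this has expected norm at most $CL^3J^{-1/4}$. Regularity gives $D^{1/4}\|\Sigma_{\mathcal S}\|_F\le J^{-2}$. So by (ii), the $\mathcal F$-measurable function $\hat v=\max\{\mathcal G(\Sigma_{\mathcal F}),0\}$ satisfies

$$
\mathbb E\|\mathcal A(\Sigma_{\mathcal S})-\hat v\|\le CL^3J^{-1/4}. \tag{19}
$$

**The law.** Define the $\mathcal F$-measurable function

$$
\hat\chi(u)=\mathbb E_V\exp\!\big(iu\langle m_{\mathcal F},V\rangle-\tfrac12u^2\hat v(V)\big).
$$

Apply Proposition 2 given $\mathcal S$, and then use (18) and (19). For $|u|\le R$ this gives

$$
\mathbb E|\chi_b(u)-\hat\chi(u)|\le CR^2L^3J^{-1/4}.
$$

Let $b'$ be a conditionally independent copy of $b$ given $\mathcal F$. The same bound holds for $b'$, so Lemma 3 yields

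$$
\mathbb E\,d_2(\nu_b,\nu_{b'})^3\le C\big(R^{-1}+R^5L^3J^{-1/4}\big)\le C\epsilon^3 .
$$

Finally, $\mathrm{mmse}(U(b)\mid\mathcal F)=\frac12\mathbb E\,d_2(\nu_b,\nu_{b'})^2\le C\epsilon^2$. ∎

## D Proof of Theorem 1

### D.1 From Gaussian noise to labeled observations

An average of $n\ll D$ observations need not be close to Gaussian. We compare Bayes risks instead of distributions.

**Lemma 4.** *Draw $P$ from a finitely supported prior on laws with $\mathbb E_PXX^\top\preceq2I$ and with mean $b$ in the unit ball. Given $P$, let $X_1,\dots,X_n$ be i.i.d. from $P$. Let $F=F(b)$ be Hilbert-valued with $\|F\|\le1$. If $n\ge3$, $0<\zeta\le(8\log n)^{-1/2}$ and $t=n\zeta^2/2$, then*

$$
\mathrm{mmse}(F\mid X_1,\dots,X_n)\le\mathrm{mmse}(F\mid b+\xi/\sqrt t)+C(\zeta^2+n^{-1/2}).
$$

*Proof.* Let $\psi$ clip its argument to $[-\frac12,\frac12]$. Given $P$, let $X'$ have density $1+\psi(\zeta\langle b,x\rangle)$ with respect to $N(0,I)$. This integrates to one because $\psi$ is odd.

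We first compare a single $X$ with a single $X'$. Under any prior, let $f$ be a centered real function of $P$, and put $v=\mathbb E[fb]$. Correlating $f$ with $\langle v,X\rangle$ shows that

$$
\operatorname{Var}\mathbb E[f\mid X]\ge|v|^2/2 .
$$

For $g\sim N(0,1)$, we have $\mathbb E(\zeta|g|-\frac12)_+^2\le\zeta^2e^{-1/(8\zeta^2)}\le\zeta^2/n$. Bayes' formula therefore gives

$$
\operatorname{Var}\mathbb E[f\mid X']=\mathbb E_{x\sim N(0,I)}\frac{\big(\mathbb E[f\psi(\zeta\langle b,x\rangle)]\big)^2}{1+\mathbb E\psi(\zeta\langle b,x\rangle)}\le4\zeta^2|v|^2+\frac{4\zeta^2}n\mathbb Ef^2 .
$$

Since $4\zeta^2\le\frac12$, summing over the coordinates of $F$ yields

$$
\mathrm{mmse}(F\mid X)\le\mathrm{mmse}(F\mid X')+4\zeta^2/n .
$$

Replace the $X_i$ by $X_i'$ one at a time, each time applying this inequality to the posterior given the other $n-1$ observations. We obtain

$$
\mathrm{mmse}(F\mid X_1,\dots,X_n)\le\mathrm{mmse}(F\mid X_1',\dots,X_n')+4\zeta^2 .
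$$

If $b=0$, then $X'$ is standard Gaussian. Given $b\ne0$, the component of $X'$ orthogonal to $b$ is standard Gaussian and independent of its component $\omega$ along $b$. Oddness of $\psi$ and Gaussian integration by parts give

$$
\mathbb E\omega^2=1,\qquad\mathbb E|\omega|^3\le2,\qquad\big|\mathbb E\omega-\zeta|b|\big|\le\zeta/n .
$$

A normalized sum of $n$ standardized i.i.d. variables is within $d_1$-distance $\beta_3/\sqrt n$ of $N(0,1)$, where $\beta_3$ is their third absolute moment [11]. Hence $n^{-1/2}\sum_i\omega_i$ is within $C(\zeta^2+n^{-1/2})$ of $N(\sqrt n\zeta|b|,1)$ in $d_1$.

Adding independent standard Gaussian noise $\xi'$ turns this into a total variation bound. So $n^{-1/2}\sum_iX_i'+\xi'$ is within $C(\zeta^2+n^{-1/2})$ of $N(\sqrt n\zeta b,2I)$ in total variation. The latter is a Gaussian observation of precision $t$. Apply its Bayes estimator, whose loss is at most $4$. ∎

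### D.2 Analysis of Algorithm 1

We first analyze one run, with $n\ge CD^{1/2+\gamma}\epsilon^{-600(1+a)}$ and $N\ge CD^{1+\gamma}\epsilon^{-30}$.

**The minimax rule.** Take $\zeta^2=\min\{\epsilon^2,1/(8\log n)\}$. Then $n\zeta^2/2\ge t_\star$ and $n^{-1/2}\le\epsilon^2$. By Lemma 4 and Proposition 3, the Bayes risk in (6) is at most $C\epsilon^2$ under every finitely supported prior on $P$.

The set $\mathcal U$ is convex and contains every $U(b)$, so it contains the Bayes estimates. It is compact in $L^2(0,1)$ by Helly's selection theorem and uniform integrability. Since the sample space is countable, the estimators form a compact convex set in the product topology, and each risk is convex and continuous on it. Sion's minimax theorem [27] exchanges the minimum over estimators with the supremum over priors. Hence the minimum of (6) is attained and is at most $C\epsilon^2$, for every $\tilde Q\in\mathcal V$.

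**Whitening.** Let $\phi$ be an $L^2(P_Z)$-orthonormal basis of $\mathcal H$, and let $\hat G$ be its empirical Gram matrix in Step 1. Rudelson's inequality [25], which follows from symmetrization and (14), gives

$$
\mathbb E\|\hat G-I\|\le C(s+s^2),\qquad s^2=\frac LN\,\mathbb E\max_i|\phi(Z_i)|^2 .
$$

Assumption 1 with $q=8/\gamma$ gives $s^2\le CLD\,N^{-1+\gamma/4}$. The matrix $G=\mathbb EVV^\top$ has the same eigenvalues as $\hat G^{-1}$. So with probability at least $0.95$, $\|G-I\|\le\epsilon$. Condition on a first half-sample for which this holds.

The law $Q$ of $V$ then belongs to $\mathcal V$. By Cauchy–Schwarz and Assumption 2, the vector $\ell V/B'$ has second moment matrix at most $I$. Rounding preserves its mean $b$ and adds at most $I/4$ to that matrix. So the law of the $X_i$ is admissible in (6).

Also $\bar\mu=B'\langle G^{-1}b,V\rangle$, and therefore

$$
\|\bar\mu-B'\langle b,V\rangle\|_2\le\|I-G\|\,\|\bar\mu\|_2\le\epsilon B. \tag{20}
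$$

**The feature law.** Let $\hat Q$ be the empirical law in Step 2. Symmetrization and contraction give $\mathbb E\varrho(\hat Q,Q)\le CR\sqrt{D/N}$. With probability at least $0.95$ we thus have $\varrho(\hat Q,Q)\le R^{-4}$, and hence $\varrho(\tilde Q,Q)\le3R^{-4}$. By Lemma 3, the laws of $\langle b,V\rangle$ under $Q$ and under $\tilde Q$ are then within $C\epsilon$ in $d_2$.

**Conclusion.** Combine this with (20), the bound on (6), and Markov's inequality. With probability at least $3/4$, the output of one run is within $C\epsilon B$ of $\mathrm{Law}\,\bar\mu(Z)$.

Run the algorithm on $O(\log(1/\delta))$ disjoint subsamples. Return an output that is within $2C\epsilon B$ of more than half of the outputs. By Hoeffding's inequality, with probability at least $1-\delta$ such an output exists and has error at most $3C\epsilon B$. Rescaling $\epsilon$ proves the first claim, and (7) follows from (2). ∎

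## E Proof of Theorem 2

Let $\phi$ be an orthonormal basis of the mean-zero functions in $\mathcal H$, and put $d=D-1$. Draw $\beta\sim N(0,\tau^2I_d/d)$ and let $h=\langle\beta,\phi\rangle$. Set

$$
\ell_i=\mathbf 1\{h(Z_i)+g_i>0\},
$$

where the $g_i$ are independent $N(0,1)$ variables. With $\Phi$ the standard normal distribution function,

$$
\mu=\Phi(h)=\tfrac12+h/\sqrt{2\pi}+\mathrm{rem},\qquad\|\mathrm{rem}\|_2\le\|h\|_6^3\le C|\beta|^3. \tag{21}
$$

The density $w=1+(1-\alpha)(\mathbf 1\{h>0\}-P_Z(h>0))$ takes values in $[0,1/\alpha]$. By Hölder's inequality and Assumption 1,

$$
\int wh\,dP_Z=\tfrac{1-\alpha}2\|h\|_1\ge\tfrac{1-\alpha}2\,\|h\|_2^3/\|h\|_4^2\ge c|\beta| .
$$

We have $\tau/100\le|\beta|\le10\tau$ with probability at least $0.95$. Together with (21), this proves the first assertion for small $\tau_0$.

**Part (a).** Given the attributes, the vector $(h(Z_i)+g_i)_{i\le n}$ is centered Gaussian. The law of its signs depends only on its correlation matrix $I+\Xi$, and the signs are independent fair coins when $\Xi=0$. For $i\ne j$,

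$$
|\Xi_{ij}|\le\tau^2|\langle\phi(Z_i),\phi(Z_j)\rangle|/d,
$$

so $\mathbb E\|\Xi\|_F^2\le n^2\tau^4/d$.

If $\|\Xi\|_F\le\frac12$, the Kullback–Leibler divergence of $N(0,I+\Xi)$ from $N(0,I)$ is $-\frac12\log\det(I+\Xi)\le\frac12\|\Xi\|_F^2$. By Pinsker's inequality, the total variation distance is therefore at most $2\|\Xi\|_F$ in all cases. Averaging over the attributes and using $d\ge D/2$ proves (a).

**Part (b).** Reveal the variables $h(Z_i)+g_i$, and let $\hat\beta$ be the posterior mean of $\beta$. With $s=\tau^2/d$ and $G=\sum_i\phi(Z_i)\phi(Z_i)^\top$,

$$
\mathbb E|\hat\beta|^2=\mathbb E\operatorname{tr}\big(sI-(s^{-1}I+G)^{-1}\big)\le s^2\,\mathbb E\operatorname{tr}G=\tau^4n/d .
$$

By Bessel's inequality, $|\int\hat w\phi\,dP_Z|\le\|\hat w\|_2\le\alpha^{-1/2}$. Hence

$$
\mathbb E\int\hat wh\,dP_Z=\mathbb E\Big\langle\hat\beta,\int\hat w\phi\,dP_Z\Big\rangle\le\tau^2\sqrt{n/(\alpha d)} .
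$$

Now apply (21) and $\mathbb E|\beta|^3\le C\tau^3$. ∎

## F Proof of Theorem 3

Let $V$ be an orthonormal feature vector for $\mathcal H$, and identify each function with its coefficient vector $b$. Take a maximal $\epsilon$-separated subset of the set in the theorem. It is an $\epsilon$-net; call its size $M$. Apply Proposition 1 to the uniform prior on this subset, with $\Delta=\Delta(1,J)$.

Fix a component, with covariance $\Sigma$. For almost every $V$, the variable $\langle b,V\rangle$ is nonnegative under this component. By (13), the second claim of Lemma 1 applies to it outside a set of $V$ of probability at most $1/J$. Using Cauchy–Schwarz on that set,

$$
\operatorname{tr}\Sigma=\mathbb E\,V^\top\Sigma V\le CJ^{-1/4}+J^{-1/2}\|V^\top\Sigma V\|_2\le CJ^{-1/4}.
$$

Choose $J\le C\epsilon^{-8}$ so that this is at most $\epsilon^2/16$. Then $|b-\mathbb E[b\mid S]|<\epsilon/2$ with probability at least $3/4$. On that event, $b$ is the net point closest to $\mathbb E[b\mid S]$. Fano's inequality gives

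$$
\tfrac34\log M-\log2\le I(S;b)\le\Delta(1,J),
$$

and (5) completes the proof. ∎
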